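# Estimating Additive Coefficient Functions below the Zone Scale from Counts in Voronoi Zones

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The generalized additive coefficient model is used for disease mapping with longitude and latitude as tuning variables, although cases are reported by zone and not by location. We ask how accurately its coefficient functions can be recovered from zone totals. We treat Poisson counts in about $M$ Poisson–Voronoi zones of the unit square, with known boundaries, a population of order $n$ that is uniform within zones, and Hölder smoothness $r\ge1$. For large $M$, and up to a factor $(\log M)^{2r}$, the minimax mean integrated squared error is of order

$$n^{-2r/(2r+1)}+(nM^{3/2})^{-r/(r+2)}+(nM^{3})^{-r/(r+3)}+M^{-2r}.$$

Each term dominates on a range of $n$. A weighted polynomial spline likelihood estimator attains the rate up to this factor, and with no logarithmic loss when $n\le M^{3(r+1)/2}(\log M)^{-r-2}$. With a large enough population, zones of diameter about $M^{-1/2}$ therefore resolve the coefficient functions to the scale $(\log M)/M$. In contrast, the error is at least of order $M^{-r}$ for every $n$ if the zones form a square grid aligned with the axes, or if additivity is dropped.

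*Key words:* aggregated data, change of support, generalized additive coefficient model, minimax rate, Poisson–Voronoi tessellation, spline approximation

## 1. Introduction

Additive structure is a standard way of making a generalized linear model flexible while retaining univariate rates of convergence (Stone, 1986; Huang, 1998). The generalized additive coefficient model (GACM) of Xue & Liang (2010) imposes this structure on the regression coefficients, each of which is a sum of univariate functions of the tuning variables. Those authors obtained the univariate rate for polynomial spline estimators. Ma *et al.* (2015) added variable selection and confidence bands. These results assume that the tuning variables are observed for each response.

The application that motivated the GACM is of a different kind. Its data are counts of visceral leishmaniasis in 117 health zones of Belo Horizonte, and its tuning variables are the two map coordinates. Each zone enters the analysis as one point, whereas its count is a total over a polygon. What can such totals reveal about the coefficient functions? In particular, can they reveal features narrower than a zone?

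In this paper, we answer these questions when the zones are the catchment areas of randomly placed centres, with known boundaries and a uniform population within each zone. For an unrestricted surface, $M$ zones give a resolution no finer than $M^{-1/2}$. For additive coefficients, we show that the resolution approaches $1/M$ as the population grows. The reason is that a zone total depends on an additive component through the positions of the zone's corners. An irregular map has about $M$ corners with distinct longitudes, whereas a square grid has only about $M^{1/2}$. We determine the minimax rate for every population size, up to a logarithmic factor in the last two of its four regimes.

Inference from areal data is known as the change of support problem; see Gotway & Young (2002) for a review. Dyn & Wahba (1982) constructed smooth surfaces from totals over irregular regions, and Do *et al.* (2015) studied the accuracy of areal interpolation of counts. The sampling model that we use, in which the intensity is integrated over each zone, appears in Diggle *et al.* (2013) and Villejo *et al.* (2026). Wu *et al.* (2026) point out that variation within areas cannot be identified without further assumptions, and they use spatial priors and covariates. We know of no earlier minimax theory for additive models with zone totals.

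The closest rate results concern other experiments. Hildebrandt *et al.* (2014) considered additive models observed through a fixed convolution. Here the averaging differs between observations, changes with $M$, and acts on a non-linear function of the predictor. Bauer *et al.* (2017) showed that $M$ noiseless values of a univariate function at random points determine it with uniform error of order $\{(\log M)/M\}^r$. In our last regime, $M$ planar totals achieve this order in $L_2$.

Two ideas in the proofs are borrowed. The squared Fourier transform of a polygon, averaged over directions, decays as the inverse cube of the frequency. This is Porod's law in scattering theory (Porod, 1951); see also Brandolini *et al.* (1997). We need a version that excludes the steepest edges, and the exclusion produces our third regime. The use of matrix concentration to prove stability under random sampling follows Cohen *et al.* (2013).

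Section 2 defines the model for zone totals. Section 3 constructs the spline estimator and bounds its risk. Section 4 gives the lower bounds, and section 5 concludes. The assumptions, technical lemmas and proofs are collected in the Appendix.

## 2. The model

Let $\chi=[0,1]^2$. At location $\mathbf x\in\chi$ and covariate value $\mathbf t\in\mathbb R^{d_1}$, the rate of cases is $A\{\boldsymbol\alpha(\mathbf x)^{\mathrm T}\mathbf t\}$, where $A$ is a known positive inverse link and

$$\alpha_l(\mathbf x)=\alpha_{l0}+\alpha_{l1}(x_1)+\alpha_{l2}(x_2),\qquad \int_0^1\alpha_{ls}=0,\qquad l=1,\dots,d_1,\quad s=1,2. \tag{1}$$

For $r\ge1$ and $L>0$, let $\mathcal H(r,L)$ be the class of such $\boldsymbol\alpha$ with the following properties: $|\alpha_{l0}|\le L$; the derivatives of $\alpha_{ls}$ of orders $0,\dots,m=\lceil r\rceil-1$ are bounded by $L$; and $|\alpha_{ls}^{(m)}(u)-\alpha_{ls}^{(m)}(v)|\le L|u-v|^{r-m}$.

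Let $V_i$ be the Voronoi cells of a Poisson process of intensity $M$ in the plane. The points of the process are called nuclei. The *zones* are the sets $Z_i=V_i\cap\chi$ of positive area $|Z_i|$, and $h=M^{-1/2}$ is the order of their diameter.

In period $\tau=1,\dots,J$, zone $i$ has a covariate $\mathbf T_{i\tau}$ and a population $P_{i\tau}$ of order $n|Z_i|$. The nuclei, covariates and populations are observed and form the *design*. Given the design, we observe independent counts

$$Y_{i\tau}\sim\mathrm{Poisson}\{P_{i\tau}\bar A_{i\tau}(\boldsymbol\alpha)\},\qquad \bar A_{i\tau}(\boldsymbol\alpha)=\frac1{|Z_i|}\int_{Z_i}A\{\boldsymbol\alpha(\mathbf x)^{\mathrm T}\mathbf T_{i\tau}\}\,d\mathbf x. \tag{2}$$

The choice $A=\exp$, $J=3$, $\mathbf T_{i\tau}=(1,\tau-1,(\tau-1)^2)^{\mathrm T}$ gives the aggregated form of the leishmaniasis model of Xue & Liang (2010).

Our object is the minimax risk

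$$\mathcal R_{ls}(n,M)=\inf_{\tilde\alpha_{ls}}\ \sup_{\boldsymbol\alpha\in\mathcal H(r,L)}E\|\tilde\alpha_{ls}-\alpha_{ls}\|_2^2,$$

where the expectation is over the design and the counts. For $a\ge1$, put

$$\kappa(a)=\min\Big\{n^{1/(2r+1)},\ (nM^{3/2})^{1/(2r+4)},\ (nM^3/a)^{1/(2r+6)},\ M/a\Big\}. \tag{3}$$

## 3. Polynomial spline estimation

Fix an integer $p\ge\max(1,r-1)$. Let $\mathcal M_k$ be the space of functions $\boldsymbol\gamma$ of the form (1) whose components $\gamma_{ls}$ are splines of degree $p$ on $k$ equal intervals. Define

$$\mathcal M_k^*=\{\boldsymbol\gamma\in\mathcal M_k:\ |\gamma_{l0}|\le L_0,\ \|\gamma_{ls}'\|_\infty\le L_0\text{ for all }l,s\},$$

where $L_0$ is a sufficiently large constant depending on $r,p,L$.

Fix $R\ge10^6$; we have not tried to optimize this constant. For $S\ge100$, call a cell *admissible* if

(i) it has diameter at most $Rh$, area at least $h^2/R$, and at most $R$ edges; and

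(ii) the angle $\theta_e$ between each edge $e$ and the $x_1$-axis satisfies $|\cos\theta_e|\ge1/S$ and $|\sin\theta_e|\ge1/S$.

Let $\mathcal I$ index the zones whose cells are admissible. The estimator $\hat{\boldsymbol\alpha}$ is a maximizer over the compact set $\mathcal M_k^*$ of the weighted log-likelihood

$$l_n(\boldsymbol\gamma)=\sum_{i\in\mathcal I}\sum_{\tau=1}^J\frac{M|Z_i|^2}{P_{i\tau}}\big\{Y_{i\tau}\log\bar A_{i\tau}(\boldsymbol\gamma)-P_{i\tau}\bar A_{i\tau}(\boldsymbol\gamma)\big\}. \tag{4}$$

The weights are of a common order for admissible cells inside $\chi$. They are smaller for slivers cut off by the boundary of $\chi$.

**Theorem 1**

*Assume* (C1)–(C5) *in the Appendix. There are positive constants $c_0,M_0,C$ such that, for all $M\ge M_0$ and $n\ge1$, the estimator with*

$$k=\lceil c_0\,\kappa(\log M)/200\rceil,\qquad S=c_0M/(k\log M)$$

*satisfies*

$$\sup_{\boldsymbol\alpha\in\mathcal H(r,L)}E\sum_{l=1}^{d_1}\Big\{(\hat\alpha_{l0}-\alpha_{l0})^2+\sum_{s=1}^2\|\hat\alpha_{ls}-\alpha_{ls}\|_2^2\Big\}\le C\,\kappa(\log M)^{-2r}.$$

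### 3.1. The number of knots

The proof bounds the risk by a multiple of $k^{-2r}+k/(n\lambda_0)$, where

$$\lambda_0=\min\{1,\ (hk)^{-3},\ S(hk)^{-4}\}.$$

One may read $\lambda_0$ as the fraction of the information at frequency $k$ that survives aggregation. This gives an informal explanation of the four terms in (3).

For $k\le M^{1/2}$, a knot interval is wider than a zone and only a constant factor is lost. For larger $k$, the information comes mainly from edges with slope at least of order $hk$, and Porod's law gives the factor $(hk)^{-3}$. There are about $M/(hk)$ such edges, so once $k>M^{3/4}$ there are too few to serve all $k$ intervals. A typical interval must then rely on slopes of order $M/k$, which gives the factor $M^3k^{-5}$. Finally, when $k$ is much larger than $M$, most intervals contain no corner at all.

## 4. Lower bounds

The next theorem applies to all estimators, including those that use the zones omitted from (4).

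**Theorem 2**

*Under* (C1)–(C5), *there is $c>0$ such that $\mathcal R_{ls}(n,M)\ge c\,\kappa(1)^{-2r}$ for all $n,M\ge1$ and all $l,s$.*

Comparing the terms in (3) gives the following consequence of theorems 1 and 2.

**Corollary 1**

*Under* (C1)–(C5), *for $M$ sufficiently large and all $n\ge1$,*

$$c\,\kappa(1)^{-2r}\le\mathcal R_{ls}(n,M)\le C(\log M)^{2r}\kappa(1)^{-2r}.$$

*The logarithmic factor can be omitted when $n\le M^{3(r+1)/2}(\log M)^{-r-2}$.*

Table 1. *The rate $\kappa(1)^{-2r}$ in the four regimes*

| Population size | Rate | Resolution $1/\kappa(1)$ |
|---|---|---|
| $n\le M^{r+1/2}$ | $n^{-2r/(2r+1)}$ | at least $M^{-1/2}$ |
| $M^{r+1/2}\le n\le M^{3(r+1)/2}$ | $(nM^{3/2})^{-r/(r+2)}$ | $M^{-1/2}$ to $M^{-3/4}$ |
| $M^{3(r+1)/2}\le n\le M^{2r+3}$ | $(nM^3)^{-r/(r+3)}$ | $M^{-3/4}$ to $M^{-1}$ |
| $n\ge M^{2r+3}$ | $M^{-2r}$ | $M^{-1}$ |

In particular, the usual univariate rate survives aggregation if and only if $M$ is at least of order $n^{2/(2r+1)}$. For $r=p+1$, this is the square of the number of knots recommended by Xue & Liang (2010).

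Resolution below the zone scale can fail if either the irregular zones or the additive structure is removed.

**Theorem 3**

*Assume* (C1)–(C3). *There is $c>0$ such that the following hold for all $n,M\ge1$.*

(a) *If* (C4) *holds and the zones are the $M=m^2$ squares of the grid of side $1/m$ aligned with the axes, then $\mathcal R_{ls}(n,M)\ge cM^{-r}$.*

(b) *If* (C5) *holds but each $\alpha_l$ ranges over a ball of bivariate Hölder functions of order $r$, without the additive restriction, then the minimax risk for $\alpha_l$ in $L_2(\chi)$ is at least $cM^{-r}$.*

## 5. Conclusions

In the Poisson–Voronoi model, zone totals identify additive coefficient functions on a much finer scale than that of the zones. The corners and steep edges of the map carry the additional information. The gain requires many cases per zone. The leishmaniasis study, with at most 160 cases in 117 zones, belongs to the first row of Table 1, where aggregation does not affect the rate.

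The results rely on exact additivity, known boundaries and a uniform population within zones. The estimator uses the smoothness $r$, and (4) need not be concave. We have not closed the logarithmic gap in the last two regimes, treated more than two tuning variables, or examined finite-sample performance.

## Appendix

### A.1. Notation and assumptions

(C1) *The function $A:\mathbb R\to(0,\infty)$ is twice continuously differentiable, with $A'>0$.*

(C2) *The arrays $(\mathbf T_{i1},\dots,\mathbf T_{iJ})$ are independent and identically distributed across cells and are independent of the nuclei. Their law is fixed and has bounded support, and $\sum_\tau E(\mathbf T_{i\tau}\mathbf T_{i\tau}^{\mathrm T})$ is positive definite. Non-random covariates are allowed.*

(C3) *The counts follow* (2). *The populations are determined by the zones and covariates, and the ratios $P_{i\tau}/(n|Z_i|)$ lie in a fixed compact subset of $(0,\infty)$.*

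(C4) *The coefficients satisfy $\boldsymbol\alpha\in\mathcal H(r,L)$ with $r\ge1$.*

(C5) *The zones are generated by the Poisson–Voronoi tessellation of intensity $M$.*

The letters $c,C$ denote positive constants that do not depend on $n,M,k,S$ or $\boldsymbol\alpha$. Admissibility and the law of the tessellation are unchanged by exchanging the coordinates, so estimates proved for $x_1$ also hold for $x_2$.

Let $V$ be the typical cell, that is, the cell of an additional nucleus at the origin. Let $N$ be its number of edges. Campbell's formula (Møller, 1994) states that, for non-negative $f$,

$$E\sum_if(V_i)=M\int Ef(V+\mathbf y)\,d\mathbf y.$$

The law of $V$ is rotation invariant, and the law of $V/h$ does not depend on $M$.

Write $|e|$ for the length of an edge and $\sigma_e=1/|\cos\theta_e|$. Given the shape of $V$, the direction of each edge is uniform. Hence $P(\sigma_e\ge u)\le1/u$ and $E\min(\sigma_e,u)^2\le2u$ for $u>0$. It follows that, conditionally on the shape and for all $a,b,S>0$,

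$$E\big[\min(a,b\sigma_e)^2\,1\{\sigma_e\le S\}\big]\le2\min(ab,Sb^2). \tag{5}$$

For a convex polygon $U$ and a Lipschitz function $\omega$, Green's formula gives

$$\int_U\omega H'(x_1)\,d\mathbf x=\sum_e\int_e\omega H(x_1)\,dx_2-\int_UH(x_1)\,\partial_1\omega\,d\mathbf x. \tag{6}$$

Horizontal edges contribute nothing. If $H=F'$, direct estimation and integration by parts along $e$ give

$$\Big|\int_e\omega F'(x_1)\,dx_2\Big|\le\min\Big\{|e|\sup_e|\omega|\,\|F'\|_\infty,\ \ \sigma_e\big(2\sup_e|\omega|+|e|\operatorname{Lip}\omega\big)\|F\|_\infty\Big\}. \tag{7}$$

In A.2 and A.3 we assume that $1\le k\le M$, $S\ge100$ and $Rh\le1/2$. Put

$$\lambda(\xi)=\min\{1,|h\xi|^{-3},S|h\xi|^{-4}\},\qquad\mu(\xi)=\min\{1,|h\xi|^{-1},S|h\xi|^{-2}\},$$

$$\lambda_0=\lambda(k),\qquad\Lambda(\xi)=\max\{\lambda(\xi),\lambda_0\},\qquad\beta=kS/M+h.$$

We shall use the bounds

$$h^2\int\frac{\mu(\xi)^2}{\Lambda(\xi)}\,d\xi\le4\beta,\qquad\sup_{|\xi|\ge1/h}\frac1{\xi^2\Lambda(\xi)}\le\beta. \tag{8}$$

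For $k\le1/h$ they are immediate, since $\Lambda=1$. For $k>1/h$, the first follows from $\mu^2/\lambda\le S$ and from $\mu(\xi)\le\mu(k)k/|\xi|$ on $|\xi|\ge k$. The supremum equals $1/(k^2\lambda_0)=\max(h^3k,h^4k^2/S)\le\beta$.

Let $\hat G(\xi)=\int G(x)\exp(-\mathrm i\xi x)\,dx$, and put

$$\|G\|_*^2=\int\Lambda|\hat G|^2\,d\xi,\qquad\psi_U(\xi)=\int_U\exp(-\mathrm i\xi x_1)\,d\mathbf x.$$

Univariate functions on $[0,1]$ are extended by zero. For $\boldsymbol\delta\in\mathcal M_k$, define

$$\|\boldsymbol\delta\|_*^2=\sum_l\big(\delta_{l0}^2+\|\delta_{l1}\|_*^2+\|\delta_{l2}\|_*^2\big).$$

Then $\|\boldsymbol\delta\|_*^2\ge\lambda_0\|\boldsymbol\delta\|_2^2$, where $\|\cdot\|_2$ is the norm of $L_2(\chi)$. Finally, set

$$Q(\boldsymbol\delta)=M\sum_{i\in\mathcal I}\sum_\tau\Big(\int_{Z_i}\boldsymbol\delta^{\mathrm T}\mathbf T_{i\tau}\,d\mathbf x\Big)^2,\qquad d(\boldsymbol\gamma,\boldsymbol\gamma')^2=M\sum_{i\in\mathcal I}\sum_\tau|Z_i|^2\{\bar A_{i\tau}(\boldsymbol\gamma)-\bar A_{i\tau}(\boldsymbol\gamma')\}^2.$$

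Admissibility implies that $|\mathcal I|\le CM$ and that $M|V_i|\le C$ for $i\in\mathcal I$.

### A.2. Technical lemmas

**Lemma A.1**

*The typical cell satisfies $E(N^2/|V|)\le CM$ and $E(N^2\operatorname{diam}V/|V|)\le CMh$. Moreover, $N$ and $\operatorname{diam}V/h$ have finite moments of all orders.*

*Proof.* By scaling, take $M=1$. Split the plane into eight equal sectors at the origin, and let $D$ be the largest of the distances to the nearest nucleus in a sector. Then $V$ lies in the disc of radius $D$, and $N$ is at most the number of nuclei within distance $2D$. Since $D$ has a Gaussian tail, the last assertion follows.

If $D_2$ is the distance to the second nearest nucleus, $V$ contains the half-disc of radius $D_2/2$ facing away from the nearest one. As $P(D_2\le u)\le Cu^4$, we obtain $E|V|^{-3/2}<\infty$. Hölder's inequality completes the proof. □

**Lemma A.2**

*For all $\xi$, $E[\,|\psi_V(\xi)|^2\,1\{V\text{ admissible}\}]\ge ch^4\lambda(\xi)$.*

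*Proof.* Again take $M=1$. Let $\mathcal E_a$ be the event that $V$ is a triangle with all sides in $[a,1.1a]$. This event is rotation invariant. It has positive probability, because it occurs when three nuclei lie in suitable small discs and no other nucleus is within distance $3a$. On $\mathcal E_a$, all angles lie between $54^\circ$ and $67^\circ$.

Condition on the shape, let $e$ be the longest side, and put $v=|\cos\theta_e|$. The density of $v$ is at least $2/\pi$ on $(0,1)$. If $1/S\le v\le1/6$, the other two sides make angles between $44^\circ$ and $77^\circ$ with the vertical. The triangle is then admissible for $a=1$ and for $a=1/200$.

For $|\xi|\le100$, use $\mathcal E_{1/200}$ and $v\in[1/100,1/6]$. The phase $\xi x_1$ varies by at most $0.55$ over $V$, so $|\psi_V(\xi)|\ge|V|/2\ge c$.

For $|\xi|>100$, use $\mathcal E_1$. By (6), $\psi_V(\xi)$ is a sum over the sides, and a side $e'$ contributes a term of modulus

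$$2\xi^{-2}\,|\tan\theta_{e'}|\,\big|\sin(\xi|e'|\cos\theta_{e'}/2)\big|.$$

The two sides other than $e$ contribute at most $4.2\xi^{-2}$ together. The inequality $|z+z'|^2\ge|z|^2/2-|z'|^2$ gives

$$|\psi_V(\xi)|^2\ge\xi^{-4}\{v^{-2}\sin^2(\xi|e|v/2)-18\}.$$

Put $m=\min(|\xi|,S)\ge100$ and integrate over $v\in[1/m,9/m]$. Since $|\xi||e|\ge m$, the integral of the squared sine is at least $3/m$. The integral of the braces is therefore at least $m/27-144/m\ge m/54$. As $m\xi^{-4}=\lambda(\xi)$, the lemma follows. □

**Lemma A.3**

*For all $\boldsymbol\delta\in\mathcal M_k$, $EQ(\boldsymbol\delta)\ge c\|\boldsymbol\delta\|_*^2$.*

*Proof.* Let $G_{ls}=\delta_{l0}1_{[0,1]}+\delta_{ls}$. For an admissible $V$, put

$$I_l(\mathbf y)=\int_{(V+\mathbf y)\cap\chi}\delta_l\,d\mathbf x.$$

This function vanishes unless $y_2\in[-1/2,3/2]$. Because $\delta_{l2}$ is centred, $\int I_l(\mathbf y)\,dy_2=\int_VG_{l1}(x_1+y_1)\,d\mathbf x$. The Cauchy–Schwarz inequality in $y_2$ and Plancherel's theorem in $y_1$ yield

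$$\int I_l(\mathbf y)^2\,d\mathbf y\ge\frac1{4\pi}\int|\hat G_{l1}|^2|\psi_V|^2\,d\xi.$$

By (C2), Campbell's formula, lemma A.2 and symmetry,

$$EQ(\boldsymbol\delta)\ge c\sum_{l,s}\int\lambda|\hat G_{ls}|^2\,d\xi. \tag{9}$$

Each $G=G_{ls}$ is a piecewise polynomial on $k$ equal intervals. Equivalence of norms for polynomials on each interval gives

$$\|G(\cdot+u)-G\|_2^2\le Cku\|G\|_2^2,\qquad0\le u\le1/k.$$

Average this inequality over $0\le u\le2/(Bk)$, where $B\ge2$, and apply Plancherel's theorem. The result is $\int_{|\xi|\ge Bk}|\hat G|^2\le CB^{-1}\int|\hat G|^2$. For a large fixed $B$, half of $\int|\hat G|^2$ thus lies in $|\xi|\le Bk$, where $\lambda\ge B^{-4}\lambda_0$. Hence we may replace $\lambda$ by $\Lambda$ in (9).

It remains to separate the constants. Take a smooth compactly supported $g$ equal to one on $[0,1]$. Since $1/\Lambda(\xi)\le1+\xi^4$, we have $|\delta_{l0}|=|\int gG_{l1}|\le C\|G_{l1}\|_*$. Also $\|1_{[0,1]}\|_*\le C$. Therefore $\|\boldsymbol\delta\|_*^2\le C\sum_{l,s}\|G_{ls}\|_*^2$. □

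**Lemma A.4**

*Let $G$ be square integrable and supported in $[0,1]$, and let $s\in\{1,2\}$.*

(a) *For every $i\in\mathcal I$, $M\{\int_{Z_i}G(x_s)\,d\mathbf x\}^2\le C\beta\|G\|_*^2$.*

(b) *Suppose that each $\omega_i$ vanishes at the nucleus of $V_i$ and that the Lipschitz constants of the $\omega_i$ are bounded by a constant. Then*

$$M\sum_{i\in\mathcal I}\Big\{\int_{Z_i}\omega_iG(x_s)\,d\mathbf x\Big\}^2\le C\beta\|G\|_*^2.$$

*Proof.* Take $s=1$. We may replace $Z_i$ by $U_i=V_i\cap(\mathbb R\times[0,1])$. Every non-horizontal edge of $U_i$ is part of an edge of $V_i$, so (6) and (7) give $|\psi_{U_i}|\le Ch^2\mu$. Part (a) follows from Plancherel's theorem, the Cauchy–Schwarz inequality and (8).

For (b), note that $|\omega_i|\le Ch$ on $U_i$. Write $G=G_0+H'$, where $G_0$ contains the frequencies $|\xi|\le1/h$ and

$$\hat H(\xi)=\hat G(\xi)\,1\{|\xi|>1/h\}/(\mathrm i\xi).$$

The $U_i$ have disjoint interiors, lie in a strip of width one, and satisfy $M|U_i|\le C$. The Cauchy–Schwarz inequality and (8) therefore give

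$$M\sum_i\Big(\int_{U_i}\omega_iG_0\Big)^2\le Ch^2\|G_0\|_2^2\le Ch^2\|G\|_*^2,$$

$$M\sum_i\Big(\int_{U_i}H\,\partial_1\omega_i\Big)^2\le C\|H\|_2^2\le C\beta\|G\|_*^2.$$

In view of (6), only the boundary terms remain. For $|\xi|>1/h$, (7) shows that

$$|\xi|^{-1}\Big|\sum_e\int_e\omega_i\exp(\mathrm i\xi x_1)\,dx_2\Big|\le Ch^3\mu(\xi).$$

Since $\hat H$ is integrable, Fourier inversion and (8) give

$$\Big|\sum_e\int_e\omega_iH\,dx_2\Big|\le Ch^3\int|\hat G|\mu\,d\xi\le Ch^2\beta^{1/2}\|G\|_*.$$

Squaring, multiplying by $M$, and summing over at most $CM$ zones proves (b). □

For constant functions, the left sides in lemma A.4 are at most $Ch^2$ times the squared constant. Consequently, both parts also hold with $\boldsymbol\delta^{\mathrm T}\mathbf T_{i\tau}$ in place of $G(x_s)$ and $\|\boldsymbol\delta\|_*$ in place of $\|G\|_*$.

**Lemma A.5**

*Let $S=c_0M/(k\log M)\ge100$, where $c_0$ is a sufficiently small constant, and let $M$ be sufficiently large. There is an event $\Omega$ for the design, with $P(\Omega^c)\le M^{-2r}$, on which*

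$$Q(\boldsymbol\delta)\ge c\|\boldsymbol\delta\|_*^2\ge c\lambda_0\|\boldsymbol\delta\|_2^2\qquad(\boldsymbol\delta\in\mathcal M_k), \tag{10}$$

$$cQ(\boldsymbol\gamma-\boldsymbol\gamma')\le d(\boldsymbol\gamma,\boldsymbol\gamma')^2\le CQ(\boldsymbol\gamma-\boldsymbol\gamma')\qquad(\boldsymbol\gamma,\boldsymbol\gamma'\in\mathcal M_k^*). \tag{11}$$

*Proof.* Tile the plane with squares $D$ of side $4Rh$, and give them four colours according to the parities of their indices. Let $Q_D$ be the part of $Q$ from cells with nucleus in $D$.

Whether a cell is admissible, and its shape if it is, are determined by the nuclei within distance $2Rh$ of its own nucleus. Thus the $Q_D$ of any one colour are independent. The area condition bounds the number of admissible cells with nucleus in $D$ by a constant. By lemmas A.3 and A.4(a),

$$0\le Q_D\le C\beta\,EQ$$

as quadratic forms on $\mathcal M_k$.

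Choose a basis of $\mathcal M_k$, whose dimension is $q\le Ck$, in which $EQ$ is the identity. The matrices $\mathbf X_D=Q_D-EQ_D$ then satisfy $\|\mathbf X_D\|\le C\beta$ and $\|\sum_DE\mathbf X_D^2\|\le C\beta$.

The matrix Bernstein inequality (Tropp, 2012, theorem 1.4) states that independent centred symmetric $q\times q$ matrices, with norms at most $a$ and $v=\|\sum E\mathbf X_D^2\|$, satisfy

$$P\Big(\Big\|\sum\mathbf X_D\Big\|\ge t\Big)\le2q\exp\{-t^2/(2v+2at/3)\}.$$

Apply it to each colour with $t=1/8$. It follows that $Q\ge EQ/2$, except with probability at most $8q\exp(-c/\beta)$. For large $M$ we have $\beta\le2c_0/\log M$, so this probability is at most $M^{-2r}$ if $c_0$ is small. Lemma A.3 now gives (10).

For (11), put $\boldsymbol\delta=\boldsymbol\gamma-\boldsymbol\gamma'$ and write

$$A(\boldsymbol\gamma^{\mathrm T}\mathbf T_{i\tau})-A(\boldsymbol\gamma'^{\mathrm T}\mathbf T_{i\tau})=W_{i\tau}\,\boldsymbol\delta^{\mathrm T}\mathbf T_{i\tau},\qquad W_{i\tau}=\int_0^1A'\{(\boldsymbol\gamma'+u\boldsymbol\delta)^{\mathrm T}\mathbf T_{i\tau}\}\,du. \tag{12}$$

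By (C1), (C2) and the definition of $\mathcal M_k^*$, the functions $W_{i\tau}$ are uniformly Lipschitz and bounded away from zero and infinity. Extend them to the plane by composition with the nearest-point projection onto $\chi$.

Split $W_{i\tau}$ into its value at the nucleus and a remainder $\omega_{i\tau}$. The triangle inequality and lemma A.4(b) give

$$cQ(\boldsymbol\delta)^{1/2}-C\beta^{1/2}\|\boldsymbol\delta\|_*\le d(\boldsymbol\gamma,\boldsymbol\gamma')\le CQ(\boldsymbol\delta)^{1/2}+C\beta^{1/2}\|\boldsymbol\delta\|_*.$$

Since $\beta\to0$ as $M\to\infty$, (10) yields (11). □

**Lemma A.6**

*For each $\boldsymbol\alpha\in\mathcal H(r,L)$ there is a non-random $\boldsymbol\alpha^\circ\in\mathcal M_k^*$ such that*

$$\|\boldsymbol\alpha^\circ-\boldsymbol\alpha\|_\infty\le Ck^{-r},\qquad E\,d(\boldsymbol\alpha^\circ,\boldsymbol\alpha)^2\le C\lambda_0k^{-2r}.$$

*Proof.* Keep the constants $\alpha_{l0}$. For a component $\alpha_{ls}$, let $F_1''=\alpha_{ls}$ on $[0,1]$. Since $p+3\ge r+2$, local spline quasi-interpolation (de Boor, 2001, chapter XII) provides a spline $F_2$ of degree $p+2$ for which $F=F_1-F_2$ satisfies

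$$\|F^{(j)}\|_\infty\le Ck^{j-r-2},\qquad j=0,1,2,3.$$

Changing the two outermost B-spline coefficients at each end by $O(k^{-r-2})$ preserves these bounds and makes $F=F'=0$ at both endpoints. Put $\alpha^\circ_{ls}=F_2''$. This spline is centred, and its derivative is bounded by a constant because $r\ge1$. Thus $\boldsymbol\alpha^\circ\in\mathcal M_k^*$ when $L_0$ is large. The first assertion follows, as does the bound $d(\boldsymbol\alpha^\circ,\boldsymbol\alpha)^2\le Ck^{-2r}$.

The extension of $F$ by zero has a Lipschitz derivative. Take $s=1$, and use (12) for the pair $\boldsymbol\alpha,\boldsymbol\alpha^\circ$. Applying (6) and (7) on $U_i$ gives

$$\Big|\int_{Z_i}W_{i\tau}F''(x_1)\,d\mathbf x\Big|\le Ck^{-r}\Big\{\frac{h^2}k+\sum_e\min\Big(\frac hk,\frac{\sigma_e}{k^2}\Big)\Big\},$$

where the sum is over the edges of $V_i$. The term $h^2/k$ is no larger than any summand, because $k\le M$. There are at most $R$ edges, each with $\sigma_e\le S$.

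Campbell's formula and (5) therefore bound the expected contribution of this component to $d^2$ by

$$CM^2k^{-2r}\min(hk^{-3},Sk^{-4})=Ck^{-2r}\min\{(hk)^{-3},S(hk)^{-4}\}.$$

Summing over the components completes the proof. □

### A.3. Proof of theorem 1

Take $c_0$ from lemma A.5 and $M_0$ large. The stated choices of $k$ and $S$ give

$$S\ge100,\qquad k\le M,\qquad k\asymp\kappa(\log M),\qquad n\lambda_0\ge ck^{2r+1}. \tag{13}$$

In steps 1 and 2 we condition on a design in $\Omega$. Write $b=d(\boldsymbol\alpha^\circ,\boldsymbol\alpha)$ and $\|\cdot\|_Q=Q(\cdot)^{1/2}$. By (10), the latter is a Euclidean norm on $\mathcal M_k$.

*Step 1 (the likelihood process):* Put $\nu(\boldsymbol\gamma)=l_n(\boldsymbol\gamma)-El_n(\boldsymbol\gamma)$. All the $\bar A_{i\tau}$ under consideration lie in a compact subset of $(0,\infty)$. Hence $E\{l_n(\boldsymbol\alpha)-l_n(\boldsymbol\gamma)\}$ lies between two constant multiples of $d(\boldsymbol\gamma,\boldsymbol\alpha)^2$. From $l_n(\hat{\boldsymbol\alpha})\ge l_n(\boldsymbol\alpha^\circ)$ and (11), we obtain

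$$\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha^\circ\|_Q^2\le Cb^2+C|\nu(\hat{\boldsymbol\alpha})-\nu(\boldsymbol\alpha^\circ)|. \tag{14}$$

For $\boldsymbol\gamma,\boldsymbol\gamma'\in\mathcal M_k^*$, the increment $\nu(\boldsymbol\gamma)-\nu(\boldsymbol\gamma')$ is a weighted sum of independent centred Poisson variables. By (C3) and (11), its variance is at most $Cn^{-1}\|\boldsymbol\gamma-\boldsymbol\gamma'\|_Q^2$. Its weights are bounded by

$$\frac Cn\|\boldsymbol\gamma-\boldsymbol\gamma'\|_\infty\le\frac Cn\Big(\frac k{\lambda_0}\Big)^{1/2}\|\boldsymbol\gamma-\boldsymbol\gamma'\|_Q\le\frac{C\|\boldsymbol\gamma-\boldsymbol\gamma'\|_Q}{(nk)^{1/2}}.$$

Here we used the spline inequality $\|\boldsymbol\delta\|_\infty\le Ck^{1/2}\|\boldsymbol\delta\|_2$, followed by (10) and (13). Bernstein's inequality now gives

$$P\Big\{|\nu(\boldsymbol\gamma)-\nu(\boldsymbol\gamma')|>C\|\boldsymbol\gamma-\boldsymbol\gamma'\|_Q\,\frac{k+u}{(nk)^{1/2}}\Big\}\le2\exp(-u).$$

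The set $\mathcal B_w=\{\boldsymbol\gamma\in\mathcal M_k^*:\|\boldsymbol\gamma-\boldsymbol\alpha^\circ\|_Q\le w\}$ has $2^{-j}w$-nets with at most $\exp\{Ck(j+1)\}$ points. Apply the preceding inequality to the links between successive nets, with $u$ replaced by $u+C'k(j+1)$ for a large $C'$. Summing over $j$ yields

$$P\Big\{\sup_{\mathcal B_w}|\nu(\boldsymbol\gamma)-\nu(\boldsymbol\alpha^\circ)|>Cw\,\frac{k+u}{(nk)^{1/2}}\Big\}\le C\exp(-u). \tag{15}$$

*Step 2 (the estimation error):* Let $w_j=2^jC_1\{b+(k/n)^{1/2}\}$ for $j\ge0$, with $C_1$ large. If $w_j<\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha^\circ\|_Q\le2w_j$, then (14) forces the supremum in (15) over $\mathcal B_{2w_j}$ to exceed $cw_j^2$.

Take $u=c'w_j(nk)^{1/2}$ with $c'$ small; then $u\ge k$ when $C_1$ is large. By (15), this event has probability at most $C\exp(-c2^j)$. Summing over $j$ gives

$$E\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha^\circ\|_Q^2\le C(b^2+k/n).$$

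*Step 3 (the risk):* Apply (10), average over the design, and use lemma A.6. The loss is bounded on $\Omega^c$, so

$$E\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha\|_2^2\le C\Big(k^{-2r}+\frac k{n\lambda_0}+M^{-2r}\Big)\le Ck^{-2r}$$

by (13). The centred components in (1) are orthogonal in $L_2(\chi)$, so this is the assertion. □

### A.4. Proof of theorem 2

By symmetry, take $s=1$. Let $B\ge1$ be a large constant and put $k=\lceil B\kappa(1)\rceil$.

*Step 1 (the hypotheses):* Choose a non-zero smooth function $\phi$ with compact support in $(0,1/4)$, and define

$$\Psi(u)=\phi(u)-\phi(u-\tfrac14)-\phi(u-\tfrac12)+\phi(u-\tfrac34).$$

For any continuous odd function $g$, the function $g\circ\Psi$ consists of four translates of $g\circ\phi$ with the same signs. These signs are the Prouhet–Thue–Morse pattern, and they give

$$\int g\{\Psi(u)\}\,du=\int u\,g\{\Psi(u)\}\,du=0. \tag{16}$$

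This identity removes the non-linearity of the link exactly.

Put $I_j=((j-1)/k,j/k)$ and $\Psi_j(x)=a_0k^{-r}\Psi(kx-j+1)$ for $j=1,\dots,k$. Consider the hypotheses

$$\alpha_{l1}=\sum_{j=1}^k\varepsilon_j\Psi_j,\qquad\varepsilon_j=\pm1,$$

with all other components zero. They belong to $\mathcal H(r,L)$ for a small constant $a_0$ that does not depend on $k$.

Changing $\varepsilon_j$ changes the rate in zone $i$ and period $\tau$ by $\pm f_{i\tau j}(x_1)$, where

$$f_{i\tau j}=A(T_{i\tau l}\Psi_j)-A(-T_{i\tau l}\Psi_j).$$

Given the design, and whatever the other signs, the Kullback–Leibler divergence between the two laws is at most

$$K_j=Cn\sum_{i,\tau}|Z_i|^{-1}\Big\{\int_{Z_i}f_{i\tau j}(x_1)\,d\mathbf x\Big\}^2.$$

Apply Assouad's argument (Tsybakov, 2009, section 2.7.2) conditionally on the design, with a uniform prior on the signs. Pinsker's inequality and averaging over the design give

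$$\mathcal R_{l1}(n,M)\ge ck^{-2r-1}\sum_{j=1}^kE\{1-\min(1,K_j)^{1/2}\}. \tag{17}$$

By Jensen's inequality, it suffices to show that $k^{-1}\sum_jE\min(1,K_j)\le1/4$.

*Step 2 (the first regime):* The Cauchy–Schwarz inequality gives $K_j\le Cnk^{-2r-1}$. If $\kappa(1)=n^{1/(2r+1)}$, this is at most $1/4$ for large $B$.

In every other case, $\kappa(1)\ge M^{1/2}$. Indeed, $\kappa(1)^{2r+1}\le n$, so equality with the second, third or fourth term of (3) gives $\kappa(1)\ge M^{1/2}$, $M^{3/5}$ or $M$, respectively.

*Step 3 (the other regimes):* By (16), $f_{i\tau j}=F''$ for a function $F$ supported in $I_j$, with $\|F'\|_\infty\le Ck^{-r-1}$ and $\|F\|_\infty\le Ck^{-r-2}$.

Use (6) with $\omega=1$ and $H=F'$. A non-vertical edge contributes its slope times the difference of $F$ at its endpoints. Thus an edge contributes only if the abscissa of one of its endpoints lies in $I_j$, and the same is plainly true of vertical edges. By (7), the contribution is at most

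$$Ck^{-r}\min(|e|/k,\ \sigma_e/k^2). \tag{18}$$

For this proof put $S=BM/k$, and call an edge *steep* if $\sigma_e\ge S$. Call $I_j$ *exceptional* if it contains the abscissa of either

(i) a vertex of a zone that meets $\partial\chi$; or

(ii) an endpoint of a steep edge of a cell contained in $\chi$.

A zone has at most four more vertices than its cell. The translations that make $V$ meet $\partial\chi$ form a set of area at most $C\{\operatorname{diam}V+(\operatorname{diam}V)^2\}$. By Campbell's formula and lemma A.1, the expected number of exceptional intervals is therefore at most

$$CM^{1/2}+CM/S\le Ck/B.$$

If $\kappa(1)=M$, then $S\le1$ and every edge is steep. In that case $K_j=0$ for every non-exceptional interval, and the required bound follows.

Otherwise, sum (18) over the non-exceptional intervals. Each edge occurs for at most two values of $j$. Writing $N_i$ for the number of edges of $V_i$, the Cauchy–Schwarz inequality gives

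$$\sum_{j\text{ non-exceptional}}K_j\le Cnk^{-2r}\sum_{V_i\subset\chi}\frac{N_i}{|V_i|}\sum_{e\text{ of }V_i}\min\Big(\frac{|e|}k,\frac{\sigma_e}{k^2}\Big)^21\{\sigma_e<S\}.$$

By Campbell's formula, (5) and lemma A.1, the expectation of the right side is at most $Cnk^{-2r}M^2\min(hk^{-3},Sk^{-4})$. Consequently,

$$\frac1k\sum_jE\min(1,K_j)\le\frac CB+C\min\Big(\frac{nM^{3/2}}{k^{2r+4}},\ \frac{BnM^3}{k^{2r+6}}\Big).$$

Since $\kappa(1)$ equals the second or third term in (3), the right side is at most $C/B$. Choosing $B$ large and using (17) proves the theorem. □

### A.5. Proof of theorem 3

For (a), use the hypotheses of A.4 with $k=m$. Each $I_j$ is then the base of one column of zones. By (16), $\int_{Z_i}f_{i\tau j}\,d\mathbf x=0$ for every $i,\tau,j$. Hence $K_j=0$, and (17) gives the lower bound $cm^{-2r}=cM^{-r}$.

For (b), divide $\chi$ into $k^2$ equal squares, where $k=\lceil BM^{1/2}\rceil$. On the square with lower left corner $(j_1/k,j_2/k)$, let

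$$\alpha_l(\mathbf x)=\varepsilon_{j_1j_2}\,a_0k^{-r}\,\Psi(kx_1-j_1)\,\phi(kx_2-j_2),$$

and set the other coefficients to zero. These functions lie in the Hölder ball when $a_0$ is small.

If a square is contained in one zone, (16) shows that changing its sign leaves every Poisson mean unchanged. By Campbell's formula and lemma A.1, the probability that a given square meets the boundary of a cell is at most

$$CM(h/k+k^{-2})\le C/B.$$

For large $B$ this is at most $1/2$. Assouad's argument then gives a risk of at least $ck^2k^{-2r-2}\ge cM^{-r}$. □
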